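# On the complexity of finding a local solution to the separable quadratic programming problem with a fixed number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a separable quadratic with rational data, subject to finite bounds and a fixed number $t$ of linear equations. If the objective is concave, we show that an exact local minimizer can be computed in polynomial time for every fixed $t$. If convex terms are allowed, local minimizers can still be recognized in polynomial time. Finding one, however, is PLS-complete for $t=153$, even when at most seven terms are strictly convex.

*Key words:* Separable Quadratic Program, Local Minimizer, Inertia, Quadratic Knapsack Problem, PLS-Completeness.

## 1. Introduction

This paper concerns the diagonal quadratic program

$$\text{DQP:}\quad \text{minimize}\quad f(x)=\tfrac12x^{\mathrm T}Hx+g^{\mathrm T}x\quad\text{subject to}\quad Ax=b,\quad l\le x\le u,$$

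where $H$ is $n\times n$ and diagonal, $A$ is $t\times n$, the bounds $l<u$ are finite, and all data are rational. We assume that the feasible set $P$ is nonempty. Local minimizers need not be strict.

Choosing which bounds are active leaves an equality quadratic program. Gould (1985) showed that inertia decides whether such a program has a strong minimizer. When $H$ is diagonal and nonsingular, his range-space test needs only the signs of the diagonal and the inertia of a $t\times t$ matrix. It also shows that at most $t$ variables of negative curvature can be free at a minimizer. A proposed active set is therefore cheap to examine when $t$ is small. We ask whether a successful one is also cheap to *find*.

Three lines of earlier work bear on this question.

(i) *General quadratic programs.* Deciding local optimality is co-NP-hard (Murty and Kabadi, 1987), and finding a local minimizer over a polytope is NP-hard (Ahmadi and Zhang, 2022). Finding a Kuhn–Tucker point is CLS-complete (Fearnley et al., 2025). These results do not cover DQP with fixed $t$.

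(ii) *Few negative eigenvalues.* If the objective is bounded below and has at most one negative eigenvalue, an exact local minimizer can be computed in polynomial time (arXiv:2612.28880, Theorem 5.1). In DQP all $n$ eigenvalues may be negative.

(iii) *One equation.* For $t=1$, DQP is the continuous quadratic knapsack problem. Its global solution is NP-hard even for concave $f$ (Sahni, 1974), but its local solution is easy.

**Theorem 1.1** (Moré and Vavasis, 1991, for strictly concave $f$; Vavasis, 1992a, in general). *If $t=1$, a local minimizer of DQP can be found in $O(n(\log n)^2)$ arithmetic operations.*

We know of no earlier polynomial bound for any fixed $t\ge2$, and of no hardness result for local minimization with fixed $t$. We show that polynomial solvability extends to every fixed $t$ in the concave case. In the indefinite case it does not, unless every problem in the local search class PLS (Johnson, Papadimitriou and Yannakakis, 1988) is solvable in polynomial time. Thus arbitrarily many negative eigenvalues can be handled, while a few positive ones make the problem as hard as any in PLS.

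The theorems appear in Section 2 and are proved in Section 3. Section 4 discusses their scope.

## 2. The main theorems

Running times count bit operations. The polynomials that bound them may depend on $t$.

**Theorem 2.1.** *Fix $t$. If $H$ is negative semidefinite, a vertex of $P$ that is a local minimizer of DQP can be computed deterministically in polynomial time.*

**Theorem 2.2.** *Let $H$ be an arbitrary diagonal matrix.*

(i) *For each fixed $t$, one can decide in polynomial time whether a rational feasible point is a local minimizer of DQP, and the problem of finding a local minimizer belongs to PLS.*

(ii) *For each fixed $t\ge153$, finding a local minimizer of DQP is PLS-complete, even if $H$ has at most seven positive entries.*

Neither theorem assumes nondegeneracy or any rank condition on $A$. Introducing slack variables and the variables $Wx$ gives the following consequence of Theorem 2.1.

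**Corollary 2.3.** *Let the Hessian be given as $H-W^{\mathrm T}W$, where $H$ is diagonal and negative semidefinite and $W$ is rational with a fixed number of rows. A local minimizer subject to finite bounds and a fixed number of linear equations and inequalities can then be computed in polynomial time.*

## 3. Proofs of the theorems

We use without comment the polynomial solvability of linear programs and the usual bounds on the sizes of vertices (Schrijver, 1986).

### 3.1. The concave case

Write $f(x)=g^{\mathrm T}x-\sum_i h_ix_i^2$. Call $i$ *curved* if $h_i>0$. After scaling the variables by powers of two, we may assume that $1\le h_i<4$ for curved $i$.

For a box $B=\prod_iB_i\subseteq[l,u]$, let $m(B)$ be the minimum of $f$ on $P\cap B$. Let $w(B)$ be the greatest length of a curved side.

**Lemma 3.1.** *Given $B$ and $\eta>0$, one can either report that $P\cap B$ is empty or find $x\in P\cap B$ with $f(x)\le m(B)+\eta$. The time is polynomial in the size of the data and in $w(B)^2/\eta$.*

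**Proof.** We use dynamic programming, as Vavasis (1992b) did for one equation. Put $w=w(B)$, and assume that $w>0$ and $P\cap B\neq\emptyset$.

Let $\lambda$ be the affine function that agrees with $f$ at the corners of $B$. Then $\lambda\le f\le\lambda+nw^2$ on $B$. Let $\lambda^*$ be the minimum of $\lambda$ on $P\cap B$. Adding the equation $x_0=\lambda(x)-\lambda^*$ and the bounds $0\le x_0\le nw^2$ excludes no global minimizer.

Tighten every bound by linear programming, discard fixed variables, and scale the others to $[0,1]$. The problem becomes

$$\text{minimize}\quad\sum_{i=1}^k\varphi_i(y_i)\quad\text{subject to}\quad A'y=b',\quad y\in[0,1]^k .$$

Here $k\le n+1$, the matrix $A'$ has at most $t+1$ rows, which we may take to be independent, and each $\varphi_i$ has Lipschitz constant at most $4nw^2$. The mean $y^c$ of the $2k$ points found while tightening is feasible. Its coordinates lie in $[1/(2k),1-1/(2k)]$.

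By enumeration, find a square submatrix of $A'$ of full order with the largest absolute determinant. Multiply the equations by its inverse. Now $A'$ contains an identity matrix, and by Cramer's rule its entries lie in $[-1,1]$.

Choose an integer $G\ge6k^2$, and round $A'$ to a matrix $\tilde A$ of multiples of $1/G$. Minimize the objective over those $y\in\{0,1/G,\dots,1\}^k$ for which $\|\tilde Ay-b'\|_\infty\le2k/G$. A dynamic program over the partial sums of $\tilde Ay$ does this with at most $(2kG^2+1)^{t+1}$ states at each stage. Rounding a true minimizer gives one of the competing points.

The resulting $y$ satisfies $\|A'y-b'\|_\infty\le3k/G$. Remove this residual using the identity columns, obtaining $y'$. With $\alpha=6k^2/G$, the point $(1-\alpha)y'+\alpha y^c$ is feasible and differs from $y$ by at most $9k^2/G$ in each coordinate. Its value exceeds the minimum by at most $40k^3nw^2/G$. A polynomially bounded $G$ makes this at most $\eta$. □

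**Lemma 3.2.** *Let $N=(2n+1)^{2t+1}$. Let $I$ be a set of at most $t$ curved indices, and suppose that all other curved sides of $B$ have length at most $4\rho$. For each $i\in I$ there is a set $V_i$ of at most $N$ numbers such that*

$$\operatorname{dist}(x_i,V_i)^2\le f(x)-m(B)+16n\rho^2\qquad(x\in P\cap B).$$

**Proof.** Replace the quadratic terms outside $I$ by their chords over $B$. This gives $\tilde f(x)=\lambda(x)-\sum_{i\in I}h_ix_i^2$, where $\lambda$ is affine and $f-16n\rho^2\le\tilde f\le f$ on $B$.

The set $\{(x_I,\lambda(x),Ax):x\in B\}$ is a zonotope with $n$ generators in dimension at most $2t+1$. Its nonempty faces correspond to sign vectors of $n$ linear forms, so there are at most $N$ of them. Consider its section by $Ax=b$. Distinct vertices of the section lie in the relative interiors of distinct faces, so the section has at most $N$ vertices. Lift them to points $v^j\in P\cap B$, and let $V_i$ consist of their $i$th coordinates.

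Write the image of $x$ as a convex combination of these vertices, with weights $\theta_j$. Then

$$f(x)\ge\tilde f(x)=\sum_j\theta_j\tilde f(v^j)+\sum_j\theta_j\sum_{i\in I}h_i(v_i^j-x_i)^2 .$$

The result follows because $\tilde f(v^j)\ge m(B)-16n\rho^2$ and $h_i\ge1$. □

We shall enclose a local minimizer in shrinking boxes. Related trapping arguments are used for stationary points by Vavasis (1993) and Bubeck and Mikulincer (2020).

**Definition.** Put $\Gamma=11n(N+1)$ and $\Lambda=4(t+2)\Gamma^t$. A facet of $B$ is *artificial* if it is not given by an original bound. The box $B$ is an *$r$-trap* if $P\cap B\ne\emptyset$, if $w(B)\le\Lambda r$, and if $f\ge m(B)+r^2$ at every feasible point of an artificial facet.

**Lemma 3.3.** *From an $r$-trap $B$ one can compute an $r/(t+2)$-trap $B'\subseteq B$ in polynomial time. Each new endpoint is an integer multiple of $r$, or differs from an old endpoint by such a multiple.*

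**Proof.** Put $m=m(B)$, $\eta=r^2/(t+2)^2$ and $r_j=\Gamma^{t+1-j}r$. Note that $(2t+3)\eta\le r^2$.

At stage $j$ we hold a set $I$ of $j$ curved indices and a point $x\in P\cap B$ with two properties:

- $f(x)\le m+(2j+1)\eta$;
- for $i\in I$, the coordinate $x_i$ is at least $2r_j$ from both ends of $B_i$.

Lemma 3.1 supplies stage $0$. Call a subbox *high* if Lemma 3.1, with accuracy $\eta$, reports it empty or returns a value above $f(x)+2\eta$. At every feasible point of a high box, $f$ exceeds $f(x)+\eta$.

Let $W=\{z\in B:|z_i-x_i|\le r_j\text{ for }i\in I\}$. For curved $i\notin I$, let $W^i$ be the part of $W$ in which $z_i$ is at least $2r_{j+1}$ from both ends of $B_i$. If some $W^i$ is not high, add $i$ to $I$ and pass to stage $j+1$ with the point returned.

Stage $t+1$ cannot be reached. If it were, there would be a vector $d$ supported on $I$ with $Ad=0$ and $\|d\|_\infty=2r$. Both $x\pm d$ would lie in $P\cap B$, and

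$$f(x)=\tfrac12f(x+d)+\tfrac12f(x-d)+\sum_ih_id_i^2\ge m+4r^2,$$

contrary to the first property.

Hence at some stage $j\le t$ every $W^i$ is high. Consider a curved $i\notin I$ for which $B_i$ has length at least $4r_{j+1}$. Since $x\notin W^i$, the coordinate $x_i$ is within $2r_{j+1}$ of an end of $B_i$. Replace that side of $W$ by the interval of length $2r_{j+1}$ at this end. The new facet lies in $W^i$. After all these replacements we have a box $W'\ni x$ whose curved sides outside $I$ have length at most $4r_{j+1}$.

Now let $i\in I$. Each of the intervals $[x_i-r_j,x_i)$ and $(x_i,x_i+r_j]$ contains $N+1$ multiples of $11nr_{j+1}$. Test the slice of $W'$ on which $z_i$ equals each of these multiples. A slice that is not high contains a feasible point of value at most $m+(2t+3)\eta$. By Lemma 3.2, applied to $W'$, it lies within

$$\bigl(r^2+16nr_{j+1}^2\bigr)^{1/2}<5nr_{j+1}$$

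of $V_i$. Each member of $V_i$ accounts for at most one such slice. There is therefore a high slice on each side of $x_i$. Keep only the part of $W'$ between the two.

Doing this for all $i\in I$ gives a box $B'\ni x$ with $w(B')\le4r_1=\Lambda r/(t+2)$. Its new facets lie in high boxes. On its inherited artificial facets, $f\ge m+r^2\ge f(x)+\eta$. Since $m(B')\le f(x)$, the lemma follows. □

**Proof of Theorem 2.1.** The original box has no artificial facets, so it is an $r$-trap for $r=\max\{1,w([l,u])\}$. Distinct values of $f$ at vertices of $P$ differ by at least some $\delta>0$ of polynomial bit length. Polynomially many applications of Lemma 3.3 give an $r$-trap $B$ with $r^2<\delta$. The last assertion of that lemma keeps all endpoints of polynomial size.

Use Lemma 3.1 to find $x\in P\cap B$ with $f(x)<m(B)+r^2$. On a line through $x$ in its minimal face, the concave function $f$ is nonincreasing in at least one direction. Follow that direction to a smaller face, and repeat. After at most $n$ steps we reach a vertex $v$ of $P$. The path cannot meet an artificial facet. Hence $v$ lies in $B$, lies on no artificial facet, and satisfies $f(v)<m(B)+\delta$.

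The same argument, started at a minimizer over $P\cap B$, shows that $m(B)$ is the value of $f$ at a vertex of $P$. Therefore $f(v)=m(B)$. Since $B$ contains a neighbourhood of $v$ in $P$, the vertex $v$ is a local minimizer. □

### 3.2. Recognition and membership in PLS

**Proof of Theorem 2.2(i).** A feasible $x$ fails to be a local minimizer exactly when some feasible direction $d$ satisfies $\nabla f(x)^{\mathrm T}d<0$, or satisfies $\nabla f(x)^{\mathrm T}d=0$ and $d^{\mathrm T}Hd<0$ (Majthay, 1971; Contesse, 1980). A linear program tests the first possibility.

The second concerns a cone given by sign restrictions and $t+1$ equations. Suppose a suitable $d$ exists. Put $J=\{i:H_{ii}<0\}$ and normalize so that $\sum_{i\in J}|d_i|=1$. Fix the coordinates outside $J$ and the signs within $J$. The concave function $d^{\mathrm T}Hd$ is least at a vertex of the resulting polytope. We may therefore assume that at most $t+2$ coordinates in $J$ are nonzero.

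Enumerate these coordinates and their signs. Each choice gives a quadratic program with $t+2$ equations that is bounded below. If feasible, it attains its minimum (Frank and Wolfe, 1956), with a multiplier $\lambda\in\mathbb R^{t+2}$.

Let $a_i$ be the $i$th column of its equations. For a sign-restricted $i\notin J$, the sign of $a_i^{\mathrm T}\lambda$ selects one of the conditions $d_i=0$ and $H_{ii}d_i=a_i^{\mathrm T}\lambda$ that must hold. There are polynomially many such sign vectors, and they can be listed by adding one linear form at a time. Only polynomially many active sets therefore arise. For each, a linear program finds a feasible stationary point if there is one, and all stationary points for that active set have the same value. This decides local optimality. When the answer is no, it also yields a feasible point of smaller value.

For membership in PLS, take as solutions the faces of $[l,u]$ that contain a feasible point stationary for the associated equality quadratic program. Linear programming supplies a canonical such point, whose value is the cost.

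From any feasible point we can reach a solution of no greater cost. Move towards a minimizer of the current equality quadratic program if it has one, and along a direction of unbounded descent otherwise. Stop at the first bound encountered and repeat. There are at most $n+1$ steps. If targets and directions depend only on the face, up to sign, each step adds only polynomially many bits. The test above then provides an improving neighbour of every solution whose canonical point is not a local minimizer. □

### 3.3. The indefinite case

We reduce from local Max-Cut. An instance is a graph on vertices $1,\dots,V$ with positive integer edge weights, and a cut assigns $0$ or $1$ to each vertex. A vertex is *stable* if changing its value does not increase the weight of the cut. Finding a cut in which every vertex is stable is PLS-complete for graphs of maximum degree five (Elsässer and Tscheuschner, 2011).

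We first describe a machine that searches for such a cut. We then construct a quadratic whose flat valleys contain the steps of the machine.

**Definition (cells).** Each vertex $v$ has a *main cell*, which stores $v$ and its neighbours, and 141 *spare cells*, which store $v$ alone. One *idle cell* stores nothing. Number the cells $1,\dots,C$. The *list* of $v$ is a fixed ordering of all cells that store $v$, beginning with its main cell.

An *assignment* for a cell gives values to the vertices it stores. Each cell has its own *symbols*, of three types. There is one *blank* symbol, and one *open* symbol for each assignment. The main cell of $v$ also has one *sealed* symbol for each assignment under which $v$ is stable. Thus a cell has at most 129 symbols.

**Definition (the machine).** The machine is a directed multigraph. A node prescribes a type for each cell and *remembers* an assignment for each blank cell. An arc works on one cell, where it reads one symbol and writes one.

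At the node $S_v$, for $1\le v\le V+1$, the main cells of $1,\dots,v-1$ are sealed and all other cells are open. For $v\le V$, one arc leaves $S_v$ for each open symbol of the main cell of $v$. If $v$ is stable under that assignment, the arc seals it and enters $S_{v+1}$. Otherwise the arc writes a blank, the assignment is remembered, and the following phases are carried out.

1. The main cells of $v-1,\dots,1$ are unsealed in turn, with one arc for each sealed symbol. The nodes record $v$, the remembered assignment and the next cell.
2. The other cells in the list of $v$ are blanked in order, with one arc for each open symbol consistent with what is remembered. The assignments read are remembered.
3. A *commit arc* reads and rewrites the open symbol of the idle cell. It changes the value of $v$ in all remembered assignments.
4. The remembered assignments are written back as open symbols, in reverse order, and forgotten. The last arc enters a node $Q_v$.
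5. Arcs on the idle cell lead from $Q_v$ to $Q_{v-1}$, where $Q_0=S_1$.

The nodes in phases 2–4 record only $v$, the phase and the remembered assignments. The machine has $O(V^2)$ nodes. Each node meets at most 128 arcs, and these work on at most two cells. The underlying undirected graph is connected. Deleting the commit arcs leaves no directed cycle.

Call nodes and arcs *controls*. An arc inherits the types and memory of its tail, except that its own cell is *vacant* and has no type. It also remembers the assignment that it reads, if any. Thus a control remembers exactly its blank and vacant cells, and the assignments it remembers are mutually consistent.

**Definition (states and edges).** Give each symbol and each control a variable $y_i\in[0,1]$. Let $s$ be the sum of the node variables, and let $Y$ be the polytope defined by

$$\sum_{\text{arcs}}y_i=1-s,\qquad\sum_{\text{symbols}}y_i=C-1+s. \tag{3.1}$$

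A *state* is a $0$–$1$ point of $Y$. It consists of a node and $C$ symbols, or of an arc and $C-1$ symbols. An *edge* is a segment from a state with an arc $a$ to a state with an endpoint of $a$ and one additional symbol.

Define an integer matrix $E$ by the following homogeneous equations $Ey=0$.

- For each cell and type, the total weight of its symbols of that type equals the total weight of the controls prescribing that type.
- For a cell $c$ storing $v$, let $m_{cv}$ be the total weight of the symbols of $c$, and of the controls remembering $c$, that give $v$ the value $1$. Then $m_{cv}$ equals the corresponding quantity for the main cell of $v$.

Call $y\in Y$ *valid* if $Ey=0$. A state is valid exactly when each nonvacant cell holds one symbol of the prescribed type, and all written and remembered assignments come from one cut.

Let $E_i$ denote the columns of $E$. If the arc $a$ leads from $q$ to $q'$, reading $\sigma$ and writing $\sigma'$, then

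$$E_q+E_\sigma=E_a=E_{q'}+E_{\sigma'}. \tag{3.2}$$

For a commit arc this holds because every cell storing $v$ is remembered.

In a valid state with node $q\ne S_{V+1}$, some arc leaving $q$ reads a symbol that is present. A valid state with node $S_{V+1}$ is called *terminal*. It displays a cut in which every vertex is stable. Fix a valid state $y^0$ with node $S_1$.

**Lemma 3.4.** *There are affine functions $U$ and $R$ on $Y$, with integer coefficients of polynomial size and $U(y^0)=R(y^0)=0$, that have the following properties.*

(i) *Both change by an odd integer between an arc state and any node state with one additional symbol.*

(ii) *From every valid nonterminal state, $U$ decreases along some valid edge.*

(iii) *From every state other than $y^0$, $R$ decreases along some edge. Moreover, $R(y)\ge\|y-y^0\|_\infty$ on $Y$.*

**Proof.** For a nonblank symbol $\sigma$ of the main cell of $v$, let $\omega_\sigma$ be the weight of the cut edges at $v$. Put $\omega_\sigma=0$ for other symbols. For a node $q$, let $\omega_q$ be the corresponding total for its remembered assignments. Along an arc, $\omega_{q'}+\omega_{\sigma'}-\omega_q-\omega_\sigma$ is zero, except on a commit arc, where it is at least $2$.

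Number the nodes $1,\dots,\nu$ so that the numbers decrease along all other arcs, and identify each node with its number. Set

$$p_\sigma=-2\nu\omega_\sigma,\qquad p_q=-2\nu\omega_q+2q,\qquad p_a=p_q+p_\sigma-1,$$

where in the last formula $a$ leaves $q$ and reads $\sigma$. Then $p_q+p_\sigma>p_a>p_{q'}+p_{\sigma'}$ for every arc. By (3.2), the function $U(y)=p^{\mathrm T}(y-y^0)$ satisfies (i) and (ii).

Let $r_q$ be twice the undirected distance from $q$ to $S_1$. Let $r_a$ be the smaller of the values at the ends of $a$. Put

$$R(y)=\sum_{\text{symbols}}|y_i-y_i^0|+\sum_{\text{controls}}r_iy_i,$$

which is affine on $Y$ and satisfies (i). A descending edge is obtained as follows.

- From a node other than $S_1$, take an arc towards $S_1$ and drop any symbol.
- From $S_1$, take any incident arc and drop a symbol absent from $y^0$.
- From an arc, go to its nearer end and add a missing symbol of $y^0$.

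The last inequality of (iii) follows because the first sum in $R$ is at least $1-s$, and the second is at least the weight of the nodes other than $S_1$. □

**Lemma 3.5.** *Let $F$ be a face of $Y$ whose points have at most 140 fractional coordinates. Every valid point of $F$ is a convex combination of valid states in $F$.*

**Proof.** It suffices to find a valid state in the minimal face of each valid $y\in F$. Every vertex of $F\cap\ker E$ is then a state.

The control weights sum to one. The first family of equations therefore shows that, in each cell, the nonblank symbols and the remembering controls define a probability distribution on assignments. By the second family, the probability $m_v$ that $v=1$ is the same in every cell storing $v$.

Suppose that $0<m_v<1$. Some spare cell of $v$ has no fractional symbol. Its open symbols must then have weight zero, so every control of positive weight remembers it. All these controls belong to phases 2–4 for $v$. Hence there is at most one such $v$. Moreover, these controls seal no cell, and the cells storing $v$ that they remember form nested initial segments of its list.

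Choose a control $k$ of positive weight. If the exceptional $v$ exists, choose one with the longest initial segment. Define a cut by the integers $m_u$, giving the exceptional vertex the value remembered by $k$. Everything remembered by $k$ has positive probability, and so agrees with this cut.

Each cell that is not vacant for $k$ has a symbol of positive weight and of the prescribed type. That symbol agrees with the cut, except possibly at $v$. If the cell stores $v$ and is open for $k$, then it is open for every control of positive weight. Its distribution is then carried by its open symbols. Since $0<m_v<1$, we can choose one that agrees at $v$ as well.

These choices give a valid state whose support is contained in that of $y$. A control of weight one must be $k$. A symbol of weight one is the only symbol of positive weight in its cell, and that cell is not vacant for $k$. The state therefore lies in the minimal face of $y$. □

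For an arc $a$ with ends $q_1,q_2$ and any node $q$, put $D_{aq}=(q-q_1)^2(q-q_2)^2$. This is a quartic polynomial in $q$, so the matrix $D$ has rank at most five. With $\gamma=1/(1+\sum D_{aq})$, define

$$\Phi(y)=\sum_iy_i(1-y_i)-3s(1-s)+\gamma\sum_{a,q}D_{aq}y_ay_q. \tag{3.3}$$

**Lemma 3.6.** (i) *$\Phi$ is strictly concave on each slice of $Y$ with $s$ fixed.*

(ii) *$\Phi\ge0$ on $Y$, with equality exactly on the edges.*

(iii) *For $\bar y$ on an edge, let $T=\{y\in Y:\nabla\Phi(\bar y)^{\mathrm T}(y-\bar y)=0\}$. If $\bar y$ is interior to the edge, then $T$ is that edge. If $\bar y$ is a state, then $T$ is the face*

$$\{\bar y+\tau d:0\le\tau\le1,\ d\in\Delta\},$$

*where $\Delta$ is the convex hull of the edge vectors at $\bar y$. Each $d\in\Delta$ is specified by a probability vector $d'$ on the incident controls and a probability vector $d''$ on the symbols that may be switched, and*

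$$\Phi(\bar y+\tau d)=\tau^2\bigl(2-\|d'\|_2^2-\|d''\|_2^2\bigr). \tag{3.4}$$

**Proof.** For fixed $s$, the quadratic part of $\Phi$ in a direction $d$ is at most $-\frac12\|d\|_2^2$, by the choice of $\gamma$. This proves (i).

The variables form three groups: nodes, arcs and symbols. The sum of each group is congruent to $\pm s$ modulo one. By strict concavity, a group contributes at least $s(1-s)$ to the first sum in (3.3), with equality exactly when it has at most one fractional member. Also $D_{aq}\ge0$, with equality exactly when $q$ is an end of $a$. This proves (ii).

For (iii), put $e=y-\bar y$. If $\bar y$ is a state, the first two terms of (3.3) contribute $\sum_i|e_i|-3|s(y)-s(\bar y)|$ to the derivative. This is nonnegative, and it vanishes exactly when the changes within each group have one sign.

If $\bar y$ is interior to an edge, the contribution is instead

$$\sum_{i:\ \bar y_i\in\{0,1\}}\bigl(|e_i|-(1-2\xi_i)e_i\bigr),$$

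where $\xi_i$ is the fractional value in the group of $i$. This is nonnegative, and it vanishes only on the edge.

In both cases the last term of (3.3) contributes a nonnegative amount. At a state this amount vanishes exactly when all new controls of the other kind are incident to the old control. The description of $T$ follows, and substitution gives (3.4). □

We now replace $E$ by a fixed number of rows. The next lemma uses a Vandermonde-type matrix of the kind employed as a rank extractor by Gabizon and Raz (2008).

**Lemma 3.7.** *Let $G$ be the $132\times\mu$ matrix with entries $G_{jk}=\Theta^{jk}$, where $\Theta>(132\mu\Omega)^{132}$ is an integer and $\Omega\ge1$. If $W$ is an integer matrix with $\mu$ rows, at most 132 columns and entries bounded by $\Omega$ in absolute value, then $\ker GW=\ker W$.*

**Proof.** Keep a maximal set of $\kappa$ independent columns of $W$, and the first $\kappa$ rows of $G$. The determinant of their product is

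$$\sum_{k_1,\dots,k_\kappa}\det W[k_1,\dots,k_\kappa]\,\Theta^{k_1+2k_2+\dots+\kappa k_\kappa},$$

where the brackets select rows. Select independent rows greedily from the last row backwards. When sorted, their indices dominate those of every other independent set, coordinate by coordinate. They therefore give the unique nonzero term of highest degree.

The determinant is thus a nonzero integer polynomial in $\Theta$. The absolute values of its coefficients sum to less than $\Theta$, so it does not vanish. Hence $GW$ and $W$ have the same rank. □

For a face $F$ of $Y$, let $Z_F$ be the set of points of $F$ at which $\nabla\Phi$ is orthogonal to $F$. By Lemma 3.6(i), this polytope contains at most one point for each value of $s$. It is therefore empty, a point or a segment. Its endpoints have polynomial size, uniformly in $F$.

Choose $\Omega$ to bound the entries of $E$, and also the entries of $E$ applied to these endpoints after their denominators are cleared. Let $\mu_c(y)$ be the sum of the three type rows of the cell $c$. Define $L$ to consist of the 132 rows of $GE$ and the five rows

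$$\sum_{c=1}^Cc^j\mu_c(y),\qquad j=0,\dots,4. \tag{3.5}$$

Thus $L$ has 137 rows and polynomial size, and $Ey=0$ implies $Ly=0$.

**Lemma 3.8.** (i) *If $y\in Z_F$ and $Ly=0$, then $y$ is valid.*

(ii) *If $\bar y$ is a valid state, $d\in\Delta$ and $Ld=0$, then $Ed=0$.*

**Proof.** Part (i) follows from Lemma 3.7, since $y$ is a combination of at most two endpoints.

For (ii), the arcs that occur in $d$ work on at most two cells $c_1,c_2$. The control coordinates of $d$ sum to zero. Hence, for any other cell $c$, the number $\mu_c(d)$ is the sum of the symbol coordinates of $d$ in that cell. All symbol coordinates of $d$ have the same sign. By (3.5),

$$\sum_c(c-c_1)^2(c-c_2)^2\mu_c(d)=0,$$

so no symbol outside $c_1,c_2$ changes.

At a node state, $d$ now involves at most one node, 128 arcs and two symbols. At an arc state we may take $c_1=c_2$, and $d$ involves at most one arc, two nodes and 129 symbols. Lemma 3.7 applies to the corresponding columns of $E$. □

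Put $\rho(y)=\|Ly\|_1$, and let $\|L\|$ be the sum of the absolute values of the entries of $L$.

We use a standard consequence of vertex size bounds and the error bound of Hoffman (1952). Let $\psi$ be a sum of absolute values of rational affine functions on a rational polytope. There is a $\zeta>0$, of bit length polynomial in the size of these data, with the following property. If $\psi<\zeta$ somewhere on the polytope, then $\psi$ has zeros there, and $\psi$ is everywhere at least $\zeta$ times the $\infty$-norm distance to its zero set.

Fix one $\zeta\le1$ that serves in both of the following cases:

- $\rho$ on any face of any of the polytopes $\Delta$;
- $\psi_F(y)=\rho(y)+\sum_j|\nabla\Phi(y)^{\mathrm T}d^j|$ on any face $F$ of $Y$, where the $d^j$ form a basis of polynomial size for the directions of $F$ and $\|d^j\|_\infty\le1$.

Choose an integer $M>\|p\|_1+\max_Y|R-U|+1$ and an integer $K\ge4M/\zeta$, both of polynomial size. Put $\varepsilon=\zeta/(600(M+K\|L\|))$.

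**Lemma 3.9.** *If $y$ is a local minimizer on $Y$ of*

$$\Psi=\Phi+\varepsilon(U+K\rho),$$

*and $K\rho(y)\le M$, then $y$ is a terminal state.*

**Proof.** Let $F$ be the minimal face of $y$. No direction $d$ of $F$ with $Ld=0$ can be a direction of negative curvature for $\Phi$, since $\Psi$ would be strictly concave along it. We draw two conclusions.

First, $\dim F\le138$. Otherwise some nonzero direction of $F$ would preserve both $s$ and $Ly$, contrary to Lemma 3.6(i). Since (3.1) consists of two equations, points of $F$ have at most 140 fractional coordinates.

Second,

$$\text{every valid point of }F\text{ lies on an edge.} \tag{3.6}$$

Indeed, by Lemma 3.5 such a point $z$ is a convex combination of valid states $z^j\in F$. The same combination of the values of the quadratic part of $\Phi$ at $z^j-z$ equals $-\Phi(z)$. If $\Phi(z)>0$, one of these differences is a forbidden direction.

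Local optimality gives $|\nabla\Phi(y)^{\mathrm T}d^j|\le\varepsilon(M+K\|L\|)$ for each basis direction of $F$. Also $\rho(y)\le\zeta/4$. Hence $\psi_F(y)<\zeta$, and there is a point $\bar y\in Z_F$ with $L\bar y=0$. By Lemma 3.8(i) and (3.6), $\bar y$ is valid and lies on an edge. By Lemma 3.6(iii), $F\subseteq T$.

The point $y$ cannot be interior to a valid edge, because $\Psi=\varepsilon U$ has nonzero slope there. If $\bar y$ were interior to an edge, then $F$ would be that edge, and the edge would be valid by Lemma 3.5. So $\bar y$ is a state.

Suppose that $y\ne\bar y$. Then $F$ is the pyramid with apex $\bar y$ over a face $\Delta'$ of $\Delta$, and $y=\bar y+\tau d$ with $0<\tau<1$ and $d\in\Delta'$. By (3.4), stationarity in $\tau$ gives

$$2\tau\bigl(2-\|d'\|_2^2-\|d''\|_2^2\bigr)+\varepsilon\bigl(p^{\mathrm T}d+K\rho(d)\bigr)=0.$$

The first term is nonnegative, so $\rho(d)\le M/K\le\zeta/4$. Thus $\rho$ has zeros on $\Delta'$. By Lemma 3.8(ii), (3.6) and (3.4), each zero is an edge vector. The zeros form a convex set, so there is exactly one, say $d^*$. The error bound gives

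$$\|d-d^*\|_\infty\le\rho(d)/\zeta\le\tfrac14 .$$

Suppose that $d\ne d^*$, and move $d$ towards $d^*$ with $\tau$ fixed. The convex function $p^{\mathrm T}d+K\rho(d)$ is smaller at $d^*$, because $K\zeta>M$. It therefore decreases at once. Each of $d'$ and $d''$ moves towards the unit vector of its largest coordinate, so (3.4) does not increase. This contradicts local optimality. If $d=d^*$, then $y$ is interior to a valid edge, which we have excluded.

Hence $y=\bar y$ is a valid state. It is terminal by Lemma 3.4(ii). □

It remains to remove local minimizers at which $\rho$ is large. We let a second potential carry such points back to $y^0$. Sloping the surroundings of a path towards its start is a familiar device in local search reductions (see Hubáček and Yogev, 2020).

**Proof of Theorem 2.2(ii).** Let $\Pi$ be the polytope of points $(y,v^+,v^-,v_0)$ with $y\in Y$ and $v^+,v^-,v_0\ge0$ that satisfy

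$$Ly=v^+-v^-,\qquad\sum_j(v_j^++v_j^-)+v_0=\|L\|\,R(y). \tag{3.7}$$

By Lemma 3.4(iii), $\rho(y)\le\|L\|R(y)$. Every $y\in Y$ therefore has a *tight lift* to $\Pi$, in which $\sum_j(v_j^++v_j^-)=\rho(y)$. This lift depends continuously on $y$. Define

$$\ell=U(y)+K\sum_j(v_j^++v_j^-)-R(y)-\beta .$$

Here $1/\beta$ is an integer of polynomial size that exceeds the least common denominator of each vertex of $\Pi$. Thus $\ell$ is nonzero at every vertex. Our instance is to minimize

$$\Phi(y)+\varepsilon\bigl(R(y)+\theta\ell\bigr) \tag{3.8}$$

over $\Pi$ and $0\le\theta\le1$. Consider a local minimizer.

*Suppose that $\ell=0$.* The objective is then constant in $\theta$, so all nearby values of $\theta$ also give local minimizers. The function $\ell$ does not vanish identically on the minimal face of $\Pi$. Along some direction of that face its derivative is therefore nonzero. The derivative of (3.8) in that direction can vanish for only one $\theta$, which is a contradiction.

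*Suppose that $\ell>0$.* Then $\theta=0$. Every segment in $Y$ starting at $y$ lifts to a segment in $\Pi$ starting at our point. Hence $\Phi+\varepsilon R$ cannot decrease initially along any such segment. By Lemma 3.6(i), each group of variables has at most one fractional member.

If $0<s<1$, then $y$ is interior to a segment between two states as in Lemma 3.4(i). On it $\Phi=\gamma D_{aq}s(1-s)$, so $\Phi+\varepsilon R$ is a nonconstant concave quadratic or linear function. This is impossible, and $y$ is a state. Lemma 3.4(iii) gives $y=y^0$. But then (3.7) gives $v^\pm=0$ and $\ell=-\beta<0$, again a contradiction.

*Therefore $\ell<0$*, and $\theta=1$. The lift is tight, since otherwise we could reduce a pair $v_j^+,v_j^-$ and increase $v_0$. So $y$ is a local minimizer of $\Psi$. Also $\ell<0$ implies $K\rho(y)\le M$. By Lemma 3.9, $y$ displays a cut in which every vertex is stable.

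Finally we put (3.8) into the form DQP. Make $s$ a variable. Its definition, (3.1) and (3.7) give $1+2+138=141$ equations. The only cross terms are $\theta\ell$ and the five products of linear forms arising from $D$. Write each of these six products as

$$\xi\chi=\tfrac14(\xi+\chi)^2-\tfrac14(\xi-\chi)^2,$$

introducing two variables and two equations. Give all auxiliary variables finite bounds that are implied by the constraints.

The result has 153 equations and a diagonal Hessian with at most seven positive entries, one for $s$ and one for each product. It is computed in polynomial time, and its local minimizers correspond to those of (3.8). Larger $t$ is obtained by adding variables fixed by equations. Together with part (i), this proves the theorem. □

## 4. Remarks

The two theorems differ because of flat valleys. In the concave case, Lemma 3.2 shows that nearly optimal points in a thin box cluster around polynomially many coordinate values, so the box can be cut between them. A convex term can cancel the concavity exactly, as $-3s(1-s)$ does along every edge in (3.3). The reduced Hessian is then singular, which is the borderline case in Gould's classification. A small tilt can drive a whole computation along such valleys.

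The hardness result concerns exact local minimizers, and its coefficients span an exponentially large range. It makes no claim about approximate solutions or about data of polynomial magnitude.

The algorithm of Theorem 2.1 is not strongly polynomial, and its exponent grows rapidly with $t$. We do not propose it as a practical method.

The constants 153 and seven have not been optimized. We have not determined the complexity of the indefinite problem for $2\le t\le152$, or for fixed $t$ with between one and six positive eigenvalues.

## References

A.A. Ahmadi and J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope", *Mathematical Programming* 195 (2022) 783–792.

arXiv:2612.28880, "The computational landscape of constrained cubic regularization and quadratic programming", preprint (2026).

S. Bubeck and D. Mikulincer, "How to trap a gradient flow", *Proceedings of the Conference on Learning Theory* (2020).

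L. Contesse, "Une caractérisation complète des minima locaux en programmation quadratique", *Numerische Mathematik* 34 (1980) 315–332.

R. Elsässer and T. Tscheuschner, "Settling the complexity of local max-cut (almost) completely", *Proceedings of ICALP* (2011) 171–182.

J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, "The complexity of computing KKT solutions of quadratic programs", *Journal of the ACM* 72(5) (2025).

M. Frank and P. Wolfe, "An algorithm for quadratic programming", *Naval Research Logistics Quarterly* 3 (1956) 95–110.

A. Gabizon and R. Raz, "Deterministic extractors for affine sources over large fields", *Combinatorica* 28 (2008) 415–440.

N.I.M. Gould, "On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem", *Mathematical Programming* 32 (1985) 90–99.

A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

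P. Hubáček and E. Yogev, "Hardness of continuous local search: query complexity and cryptographic lower bounds", *SIAM Journal on Computing* 49 (2020) 1128–1172.

D.S. Johnson, C.H. Papadimitriou and M. Yannakakis, "How easy is local search?", *Journal of Computer and System Sciences* 37 (1988) 79–100.

A. Majthay, "Optimality conditions for quadratic programming", *Mathematical Programming* 1 (1971) 359–365.

J.J. Moré and S.A. Vavasis, "On the solution of concave knapsack problems", *Mathematical Programming* 49 (1991) 397–411.

K.G. Murty and S.N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming", *Mathematical Programming* 39 (1987) 117–129.

S. Sahni, "Computationally related problems", *SIAM Journal on Computing* 3 (1974) 262–279.

A. Schrijver, *Theory of linear and integer programming* (Wiley, Chichester, 1986).

S.A. Vavasis, "Local minima for indefinite quadratic knapsack problems", *Mathematical Programming* 54 (1992a) 127–153.

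S.A. Vavasis, "Approximation algorithms for indefinite quadratic programming", *Mathematical Programming* 57 (1992b) 279–311.

S.A. Vavasis, "Black-box complexity of local minimization", *SIAM Journal on Optimization* 3 (1993) 60–80.
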